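\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Area}{\mathcal{A}}
\newcommand{\Qqs}{\mathcal{Q}_{\rm qs}}
\newcommand{\Qdiss}{\mathcal{Q}_{\rm diss}}
\newcommand{\Wout}{\mathcal{W}_{\rm out}}

\begin{document}

\title{A short derivation of the optimal small cycles of the Brownian gyrator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider an overdamped particle in a time-varying quadratic trap, with its two coordinates coupled to heat baths of different temperatures. Ventura Siches, Movilla Miangolarra and Georgiou found that varying the entropy along a cycle leaves the quasi-static work unchanged but can lower the dissipation, and that the optimal small cycles are tilted ellipses. Here, we give a short proof of their result. One change of variables turns the quasi-static work into an ordinary plane area and the dissipation rate into a sum of three squares. The tilt, the ellipse and the efficiency then follow together from Parseval's identity, with error estimates and without variational equations. In the same variables, an elementary argument shows that the small-cycle efficiency is the sharp bound for cycles of any length, provided that the entropy never falls below, and the eccentricity never exceeds, its value at the operating point.
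\end{abstract}

\maketitle

\section{Introduction}

Stochastic thermodynamics assigns work and heat to small systems that are driven in finite time \cite{sekimoto,seifert}. One of its simplest engines is the Brownian gyrator \cite{gyrator}, a trapped particle that feels a different temperature along each of two axes. The design of its cycles was cast as an isoperimetric problem in \cite{mtfcg} for states of constant entropy; see \cite{frim} for a related view of engines in linear response. Ventura Siches, Movilla Miangolarra and Georgiou \cite{source} allowed the entropy to vary and determined the optimal small cycles. Their derivation obtains work and dissipation by symbolic computation, expands both to second order, and solves Euler--Lagrange equations in two stages. Recently, Zhao and Xu \cite{zhaoxu} computed the two functionals by hand and observed that the tilt found in \cite{source} keeps the mean squared displacement constant to first order. They also proved the efficiency bound conjectured in \cite{source} when the entropy is bounded below throughout the cycle, and disproved it when only the initial entropy is prescribed.

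Here, we use coordinates in which the work is exactly an unweighted area and, at the same time, the dissipation metric is diagonal. The main result of \cite{source}, which we state as Theorems~\ref{thm:exact} and~\ref{thm:local}, then reduces to the identity behind Hurwitz's proof of the plane isoperimetric inequality \cite{hurwitz}. This proves that the ellipses are optimal, whereas the Euler--Lagrange equations give only necessary conditions. Theorem~\ref{thm:global} is a supplement that is not needed for that proof. It sharpens the bound of \cite{zhaoxu} under an entropy floor by adapting an argument of Schmidt \cite{schmidt}.

\section{Model}

The position $X_t\in\mathbb R^2$ of the particle obeys
\begin{equation*}
 \gamma\,dX_t=-K(t)X_t\,dt+\sqrt{2\gamma k_BT}\,dB_t .
\end{equation*}
Here $B_t$ is a planar Brownian motion, $\gamma>0$ is the friction, $K(t)$ is the symmetric stiffness matrix of the trap, and $T=\diag(T_1,T_2)$ with $\Delta T=T_1-T_2>0$. The state is a centered Gaussian whose covariance satisfies
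\begin{equation}\label{eq:lyap}
 K\Sigma+\Sigma K=2k_BT-\gamma\dot\Sigma .
\end{equation}
A \emph{cycle} is a Lipschitz curve $\Sigma(t)$ of positive definite matrices with $\Sigma(0)=\Sigma(t_f)$. It determines $K$ through \eqref{eq:lyap}. As in \cite{source}, no constraint is placed on $K$.

The work delivered in a cycle equals the heat absorbed, $\Wout=\frac12\int_0^{t_f}\Tr[K\dot\Sigma]\,dt$ \cite{sekimoto}. As is customary in the Wasserstein geometry of Gaussians \cite{takatsu,bjl}, we describe the velocity by the symmetric matrix $M$ that solves
\begin{equation}\label{eq:M}
 M\Sigma+\Sigma M=\dot\Sigma .
\end{equation}
Then $\Tr[K\dot\Sigma]=\Tr[(K\Sigma+\Sigma K)M]$, and \eqref{eq:lyap} gives $\Wout=\Qqs-\Qdiss$ with
\begin{equation}\label{eq:Q}
\begin{split}
 \Qqs&=k_B\int_0^{t_f}\Tr[TM]\,dt,\\
 \Qdiss&=\gamma\int_0^{t_f}\Tr[M\Sigma M]\,dt .
\end{split}
\end{equation}
These terms, linear and quadratic in $\dot\Sigma$, are the quasi-static heat and the dissipation of \cite{source}. When $\Qqs>0$, the efficiency is $\eta=\Wout/\Qqs$.

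We label states as in \cite{source}, by writing
\begin{equation*}
 \Sigma=R\,\diag(\lambda_1,\lambda_2)\,R',\qquad \lambda_{1,2}=e^{z/2\pm r},
\end{equation*}
where $R$ is the counterclockwise rotation by $\theta/2$ and the prime denotes transposition. Thus $r\ge0$ measures eccentricity, and $z/2$ is the entropy up to an additive constant.

In the next section we evaluate \eqref{eq:Q}, find the short cycles that deliver the most work for a given dissipation, and then turn to cycles of any length.

\section{Results and analysis}

The matrix $R'\dot\Sigma R$ has diagonal entries $\dot\lambda_1,\dot\lambda_2$ and off-diagonal entries $(\lambda_1-\lambda_2)\dot\theta/2$. In this frame, \eqref{eq:M} is solved by dividing the $(i,j)$ entry by $\lambda_i+\lambda_j$. Hence
\begin{align*}
 R'MR&=\frac{\dot z}{4}\,I+\frac12
 \begin{pmatrix}\dot r&\dot\theta\tanh r\\ \dot\theta\tanh r&-\dot r\end{pmatrix},\\
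 R'TR&=\frac{T_1+T_2}{2}\,I+\frac{\Delta T}{2}
 \begin{pmatrix}\cos\theta&-\sin\theta\\ -\sin\theta&-\cos\theta\end{pmatrix},
\end{align*}
and the two traces can be read off:
\begin{align}
 \Tr[TM]&=\tfrac12\Delta T\,(\dot r\cos\theta-\dot\theta\tanh r\sin\theta)\nonumber\\
 &\quad+\tfrac14(T_1+T_2)\,\dot z,\label{eq:tr1}\\
 2\Tr[M\Sigma M]&=e^{z/2}\cosh r\,\big(\tfrac14\dot z^2+\dot z\dot r\tanh r\nonumber\\
 &\qquad\qquad\qquad+\dot r^2+\dot\theta^2\tanh^2r\big).\label{eq:tr2}
\end{align}

\subsection{Geometric analysis}

We now introduce the variables
\begin{equation*}
 u=\cos\theta,\quad v=r-\tanh r,\quad w=\tfrac z2+\log\cosh r,
\end{equation*}
the last of which is $\log(\frac12\Tr\Sigma)$. The first parenthesis in \eqref{eq:tr1} equals $u\dot v+\frac{d}{dt}(u\tanh r)$. Total derivatives integrate to zero over a cycle, so
\begin{equation}\label{eq:area}
 \Qqs=\frac{k_B\Delta T}{2}\,\Area,\qquad \Area=\oint u\,dv .
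\end{equation}
Since $\dot w=\frac12\dot z+\dot r\tanh r$, completing the square in \eqref{eq:tr2} gives $\Qdiss=\frac\gamma2\int_0^{t_f}\|\dot\Sigma\|_g^2\,dt$ for the metric
\begin{equation}\label{eq:g}
 g=e^w\big(\sech^2r\,dr^2+\tanh^2r\,d\theta^2+dw^2\big).
\end{equation}
The separation of $dw^2$ is the known cone structure of the Wasserstein metric \cite{takatsu}, used for the gyrator in \cite{zhaoxu}. The advantage of $u$ and $v$ is that each depends on only one of $\theta$ and $r$, so that $g$ is also diagonal in $(u,v,w)$.

The angle $\theta$ is undefined at $r=0$, but this causes no difficulty. The metric is defined there by the left side of \eqref{eq:tr2}, and
\begin{equation*}
 u\,dv=\frac{\Sigma_{11}-\Sigma_{22}}{\Tr\Sigma}\;d\log\frac{\Tr\Sigma}{\sqrt{\det\Sigma}}
\end{equation*}
is smooth at every state. The traceless part of a cycle sweeps a null set in the plane, so adding an arbitrarily small constant matrix moves the cycle off $r=0$. Thus \eqref{eq:area} holds for all cycles by continuity.

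Let $\ell$ be the length of the cycle in the metric $g$, which is $\sqrt2$ times its $2$-Wasserstein length. By Cauchy--Schwarz, $t_f\int_0^{t_f}\|\dot\Sigma\|_g^2\,dt\ge\ell^2$, with equality exactly at constant speed. We have proved the following.

\begin{theorem}\label{thm:exact}
For every cycle, $\Qqs$ is given by the signed area \eqref{eq:area} and does not depend on $z(t)$. Moreover, $\Qdiss\ge\gamma\ell^2/(2t_f)$, with equality if and only if the speed is constant. In that case, with $\mu=\gamma/(k_B\Delta T\,t_f)$,
\begin{equation}\label{eq:W}
 \Wout=\frac{k_B\Delta T}{2}\,(\Area-\mu\ell^2),
\end{equation}
and $\eta=1-\mu\ell^2/\Area$ if $\Area>0$.
\end{theorem}

An optimal cycle therefore maximizes $\Area$ for its length. When the cycle projects to the positively oriented boundary of a domain in the polar $(r,\theta)$ plane, Green's theorem identifies $\Area$ with the weighted area $\iint\tanh^2r\sin\theta\,dr\,d\theta$ of \cite{mtfcg,source}.

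\subsection{Local analysis}

Consider constant-speed cycles of small length $\ell$ that start at a fixed operating point $(r_0,\theta_0,z_0)$. They stay within $O(\ell)$ of that point; the constants in all error terms may depend on it. If $r_0=0$, then $|dv|=O(\ell^2)|dr|$. If $r_0>0$ and $\sin\theta_0=0$, then $u-u_0=O(\ell^2)$. In both cases $\Area=O(\ell^3)$, and short cycles deliver no work. Since $\theta\mapsto-\theta$ preserves $\Area$ and $g$, we may thus take $r_0>0$ and $0<\theta_0<\pi$.

Write $c_0=\cosh r_0$ and $s_0=\sinh r_0$. We center and rescale $v,u,w$ so that $g$ is Euclidean at the operating point:
\begin{align*}
 y_1&=e^{w_0/2}\,\frac{c_0}{s_0^2}\,(v-v_0),\\
 y_2&=e^{w_0/2}\,\frac{s_0}{c_0\sin\theta_0}\,(u_0-u),\\
 y_3&=e^{w_0/2}\,(w-w_0).
\end{align*}
Then $g=(1+O(|y|))\,|dy|^2$ and, with no approximation,
\begin{equation}\label{eq:kappa}
 \Area=\kappa\oint y_1\,dy_2,\qquad \kappa=e^{-z_0/2}\tanh r_0\,\sin\theta_0 .
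\end{equation}
Following Hurwitz \cite{hurwitz}, expand $y_1+iy_2=\sum_{k\in\mathbb Z}b_ke^{ik\omega t}$ with $\omega=2\pi/t_f$. Parseval's identity gives $\oint y_1\,dy_2=\pi\sum k|b_k|^2$ and $t_f\int_0^{t_f}(\dot y_1^2+\dot y_2^2)\,dt=4\pi^2\sum k^2|b_k|^2$. Therefore
\begin{equation}\label{eq:key}
\begin{split}
 &t_f\int_0^{t_f}|\dot y|^2dt-\frac{4\pi}{\kappa}\,\Area\\
 &\quad=4\pi^2\sum_{k\in\mathbb Z}k(k-1)|b_k|^2+t_f\int_0^{t_f}\dot y_3^2\,dt .
\end{split}
\end{equation}
The right side is nonnegative. It vanishes exactly when $y_3$ is constant and $y_1+iy_2=b_0+b_1e^{i\omega t}$.

The first of these conditions is the tilt, and the second is the ellipse. Indeed, the linear parts of $y_1,y_2,y_3$ are $e^{z_0/4}\sqrt{c_0}$ times
\begin{equation*}
 \frac{r-r_0}{c_0},\quad \frac{s_0}{c_0}(\theta-\theta_0),\quad
 \frac{z-z_0}{2}+\frac{s_0}{c_0}(r-r_0).
\end{equation*}
To this order, such a circle of circumference $\ell$ starting at $y=0$ is
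\begin{equation}\label{eq:ellipse}
\begin{split}
 r-r_0&=a\,[\cos(\omega t+\varphi)-\cos\varphi],\\
 \theta-\theta_0&=\frac{a}{s_0}\,[\sin(\omega t+\varphi)-\sin\varphi],\\
 z-z_0&=-2\tanh r_0\,(r-r_0),
\end{split}
\end{equation}
where $a=e^{-z_0/4}\sqrt{c_0}\,\ell/(2\pi)$ and the phase $\varphi$ is arbitrary. The quadratic problem posed in \cite{source} is to maximize $\kappa\oint y_1\,dy_2$ for given $\int|\dot y|^2dt$, with $y$ replaced by its linear part. By \eqref{eq:key}, its maximizers are exactly the ellipses \eqref{eq:ellipse} and their translates.

The same identity controls the error for true cycles. Its first term is $\ell^2+O(\ell^3)$, so $\Area\le\kappa\ell^2/(4\pi)+O(\ell^3)$. This value is reached by a circle through $y=0$ in the plane $y_3=0$, with radius $\ell/(2\pi)+O(\ell^2)$ chosen to make its length $\ell$. For any cycle within $O(\ell^3)$ of this value, the right side of \eqref{eq:key} is $O(\ell^3)$. Since $k(k-1)\ge k^2/2$ for $k\ne1$, we get $|b_1|=\ell/(2\pi)+O(\ell^2)$. By Cauchy--Schwarz, both $y_3$ and $\sum_{k\ne1}b_ke^{ik\omega t}$ then vary by only $O(\ell^{3/2})$ over the cycle.

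Finally, if $z$ is held constant, then $dw=\tanh r\,dr$ and \eqref{eq:g} becomes $e^w(dr^2+\tanh^2r\,d\theta^2)$. The same argument applies with $y_3$ omitted and $y_1$ multiplied by $c_0$, which divides $\kappa$ by $c_0$. This completes the proof of the following statement.

\begin{theorem}\label{thm:local}
Fix $t_f$ and an operating point with $r_0>0$ and $0<\theta_0<\pi$, and let $\kappa$ be as in \eqref{eq:kappa}. Among constant-speed cycles of length $\ell$ that start there, as $\ell\to0$,
\begin{equation}\label{eq:sup}
\begin{split}
 \sup\Area&=\frac{\kappa\,\ell^2}{4\pi}+O(\ell^3),\\
 \sup\eta&=1-\frac{4\pi\mu}{\kappa}+O(\ell).
\end{split}
\end{equation}
Every such cycle whose area is within $O(\ell^3)$ of the supremum agrees with one of the tilted ellipses \eqref{eq:ellipse} up to $O(\ell^{3/2})$, uniformly in $t$. Among isentropic cycles, \eqref{eq:sup} holds with $\kappa/c_0$ in place of $\kappa$.
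\end{theorem}

Thus, to leading order and for the same quasi-static work, tilting divides the least dissipation by $c_0$. The best orientation is $\theta_0=\pi/2$. With the normalization $z_0=0$, the limiting efficiencies of general and of isentropic cycles are then
\begin{equation}\label{eq:eta}
 \eta_{\rm 3d}=1-4\pi\mu\,\frac{c_0}{s_0},\qquad
 \eta_{\rm 2d}=1-4\pi\mu\,\frac{c_0^2}{s_0},
\end{equation}
as found in \cite{source} and \cite{mtfcg}, respectively. The first increases to $1-4\pi\mu$ as $r_0\to\infty$. The second has its maximum $1-8\pi\mu$ at $s_0=1$, because $c_0^2=1+s_0^2\ge2s_0$. Equations \eqref{eq:W} and \eqref{eq:sup} also give the speed limit of \cite{source}. With
\begin{equation}\label{eq:speed}
 t_*=\frac{4\pi\gamma\,c_0}{k_B\Delta T\,s_0},
\end{equation}
no sufficiently short cycle through the operating point delivers work if $t_f<t_*$, whereas arbitrarily short ones do if $t_f>t_*$.

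\subsection{General cycles}

For a cycle of any length, let $r_{\max}$ be the largest value of $r$ along it and $z_{\min}$ the smallest value of $z$, and put $\tau=\tanh r_{\max}$. We will bound $\Area$ in terms of $\tau$, $z_{\min}$ and $\ell$. By the small shift used earlier, we may assume that $r>0$ throughout. Set
\begin{equation*}
 Y=\int_0^r\frac{dx}{\sqrt{\cosh x}},\qquad H=\frac{\sinh r}{\sqrt{\cosh r}} .
\end{equation*}
Dropping $dw^2$ from \eqref{eq:g} and using $|du|\le|d\theta|$, we obtain
\begin{equation}\label{eq:L}
 \oint\sqrt{dY^2+H^2du^2}\;\le\; e^{-z_{\min}/4}\,\ell=:L .
\end{equation}
The slope $dH/dY=\frac12(\cosh r+\sech r)$ increases with $r$, so $H$ is convex in $Y$ and the trapezoidal rule overestimates its integral. Since $dv=\tanh r\,H\,dY$, any two points of the cycle, labeled $+$ and $-$, satisfy
\begin{equation}\label{eq:trap}
 |v_+-v_-|\le\tfrac{\tau}{2}\,(H_++H_-)\,|Y_+-Y_-| .
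\end{equation}

With \eqref{eq:trap} in hand, we can follow Schmidt's proof of the plane isoperimetric inequality \cite{schmidt}. Let
\begin{equation*}
 p=\frac{v-v_*}{\tau H},
\end{equation*}
where the constant $v_*$ is chosen, by the intermediate value theorem, so that the range of $p$ on the cycle is a symmetric interval $[-m,m]$. Integration by parts gives $\Area=-\tau\oint pH\,du$.

Let $0<q<m$. If $p_\pm=\pm q$ at two points, then $v_+-v_-=\tau q\,(H_++H_-)$, and \eqref{eq:trap} gives $|Y_+-Y_-|\ge2q$. The cycle crosses the band $|p|<q$ at least once in each direction, so $\int_{|p|<q}|dY|\ge4q$. Consequently,
\begin{align*}
 \oint\sqrt{m^2-p^2}\,|dY|&=\int_0^m dx\int_{|p|<\sqrt{m^2-x^2}}|dY|\\
 &\ge\int_0^m4\sqrt{m^2-x^2}\,dx=\pi m^2 .
\end{align*}
Cauchy--Schwarz in $\mathbb R^2$ and \eqref{eq:L} now yield
\begin{equation*}
 \frac{|\Area|}{\tau}+\pi m^2\le\oint\Big(|p|H|du|+\sqrt{m^2-p^2}\,|dY|\Big)\le mL ,
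\end{equation*}
and $mL-\pi m^2\le L^2/(4\pi)$. This proves \eqref{eq:global} below. The remaining assertions follow from Theorem~\ref{thm:exact}, together with Theorem~\ref{thm:local} at the operating points $(r_0-\delta,\pi/2,\delta)$ for small $\delta>0$.

\begin{theorem}\label{thm:global}
Every cycle, self-intersecting or not, satisfies
\begin{equation}\label{eq:global}
 |\Area|\le e^{-z_{\min}/2}\tanh(r_{\max})\,\frac{\ell^2}{4\pi}.
\end{equation}
In particular, fix $r_0>0$ and consider the cycles of period $t_f$ with $z\ge0$ and $r\le r_0$ at all times. The supremum of their efficiencies is $\eta_{\rm 3d}$ in \eqref{eq:eta}, and one of them delivers positive work if and only if $t_f$ exceeds $t_*$ in \eqref{eq:speed}.
\end{theorem}

Replacing $\tanh r_{\max}$ by $1$ gives Eq.~(13) of \cite{zhaoxu}, and with it the bound $\eta\le1-4\pi\mu$ for cycles with $z\ge0$. The proof in \cite{zhaoxu} integrates the plane isoperimetric inequality over a family of exponential maps. The convexity of $H$ says that $dY^2+H^2du^2$ has nonpositive curvature, so the argument above is also an elementary proof of a special case of the inequality of Weil \cite{weil} and of Beckenbach and Rad\'o \cite{br}.

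As shown in \cite{zhaoxu}, it is not enough to prescribe $z$ at the start of the cycle. This is easy to see in the present variables. At constant $w$, the boundary of the sector $r_0\le r\le r_1$, $0\le\theta\le\pi$ has length at most $3\pi e^{w/2}$ by \eqref{eq:g}, while its area $2[v(r_1)-v(r_0)]$ diverges as $r_1\to\infty$.

\subsection{Efficiency at maximum power}

For a fixed path with $\Area>0$, traversed at constant speed, \eqref{eq:W} makes the power $\Wout/t_f$ a concave quadratic in $1/t_f$. At its vertex $\mu\ell^2=\Area/2$, so that, as in \cite{source},
\begin{equation*}
 t_f=\frac{2\gamma\ell^2}{k_B\Delta T\Area},\quad
 P_{\max}=\frac{(k_B\Delta T\Area)^2}{8\gamma\ell^2},\quad \eta=\frac12 .
\end{equation*}

\section{Concluding remarks}

The plane of $u=\cos\theta$ and $v=r-\tanh r$ plays for the gyrator the role that the pressure--volume diagram plays for a gas: the area enclosed is proportional to the quasi-static work. The third coordinate $w$ is orthogonal to both in the dissipation metric and does not enter the work. An optimal short cycle therefore holds $w$ fixed and traces a circle in the rescaled $(u,v)$ plane, to leading order. This is the tilted ellipse of \cite{source}.

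We have not determined the shape of optimal cycles of finite length, which were studied numerically in \cite{source}. Our results concern quadratic traps, and the efficiency used here does not count the heat that passes from one bath to the other even in a steady state. That heat, as well as bounded stiffness and anharmonic traps, is examined in \cite{zhaoxu}.

\end{document}
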